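\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\Fh}{\hat{F}_{lc}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\bf Rates of Convergence for Estimating a Log-concave Distribution Function with Arbitrarily Interval-censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator of a log-concave distribution function under mixed-case interval censoring. Chu, Ling and Yuan proved its consistency, without a rate, under a moment condition on the number of inspections. We show that it is consistent uniformly over all inspection designs, so that no such condition is needed. If the log-density of the event time has a finite tenth moment, we obtain a finite-sample Hellinger bound that is explicit in the gaps between inspections and is minimax optimal for evenly spread designs. The resulting rate is $n^{-1/3}$ for every design, $n^{-3/8}$ when the mean number of inspections is bounded, and $n^{-2/5}$ for current status data or separated inspections, with no logarithmic factors. The rate $n^{-3/8}$ is also the exact worst-case rate of the estimator in integrated absolute error, already with two inspections per subject. In that loss, retaining one randomly chosen inspection per subject gives the rate $n^{-2/5}$ for every design.
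\end{abstract}

\section{Introduction}
In studies with periodic follow-up, the onset of a condition is seldom seen when it happens. The record shows only the last visit at which the condition was absent and the first at which it was present \citep{sun2006}. Schedules range from a single examination in a cross-sectional survey to almost continuous monitoring, and one study may contain both extremes. It is therefore useful to know how the accuracy of an estimator depends on the schedule.

Suppose that $n$ subjects have independent event times $X_1,\ldots,X_n$ with distribution function $F_0$. Subject $i$ is examined at $m(i)\ge1$ times $0<T_{i1}<\cdots<T_{i,m(i)}<\infty$. With $T_{i0}:=0$ and $T_{i,m(i)+1}:=\infty$, these times define the \emph{cells}
\begin{equation*}
I_{ij}:=(T_{i,j-1},T_{ij}],\qquad 1\le j\le m(i)+1,
\end{equation*}
and we observe the cell $I_i=(L_i,R_i]$ that contains $X_i$. This is the mixed-case model of \cite{schick2000}; $m(i)\equiv1$ gives current status data and $m(i)\equiv2$ gives case 2. We call the array $(T_{ij})$ the \emph{design}. Unless stated otherwise, it is nonrandom and may change arbitrarily with $n$.

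The unconstrained maximum likelihood estimator (MLE) goes back to \cite{turnbull1976}. For current status data it converges at rate $n^{-1/3}$ \citep{groeneboom1992,geer1993}. Its consistency for mixed-case data with identically distributed schedules is due to \cite{schick2000} and \cite{vaart2000}.

Less is known under shape constraints. For a concave $F_0$ and current status data, \cite{dumbgen2004} obtain the rate $(\log n/n)^{2/5}$ for a least squares estimator. For mixed-case data, \cite{dumbgen2006} prove consistency of the concave and unimodal MLEs when
\begin{equation}\label{eq:moment}
\frac1n\sum_{i=1}^n m(i)^\gamma\le K_0
\end{equation}
for a constant $K_0$ and some $\gamma>1/2$. \cite{jongbloed2019} use a moment of the same order to prove posterior consistency. The closest work to ours is \cite{chu2024}, which introduces the MLE under the weaker constraint that $\log F_0$ is concave. This constraint admits all decreasing densities and all log-concave densities, as well as the Weibull, log-normal and log-logistic families. Their Theorem 2 states that, under \eqref{eq:moment} with $\gamma\in(1/2,1]$, the log-concave MLE $\Fh$ satisfies
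\begin{equation}\label{eq:known}
\int|\Fh-F_0|\,dM_n\stackrel{p}{\to}0,
\qquad M_n:=\frac1n\sum_{i=1}^n\frac1{m(i)}\sum_{j=1}^{m(i)}\delta_{T_{ij}}.
\end{equation}
We are not aware of any rate for this estimator, or of any rate for the concave MLE with mixed-case data.

In this article, we strengthen \eqref{eq:known} in three ways.
\begin{enumerate}[(I)]
\item For every log-concave $F_0$, consistency holds without \eqref{eq:moment}, in a stronger distance and uniformly over designs.
\item Under a mild integrability condition on $F_0$, we give a rate for every design. Under \eqref{eq:moment} with any $\gamma\in[0,1]$ it is $n^{-(2+\gamma)/(6+2\gamma)}$, and for separated inspections it is $n^{-2/5}$.
\item These rates are minimax optimal in Hellinger distance. For $\gamma=1$, the rate $n^{-3/8}$ is also the exact worst-case rate of $\Fh$ in the loss \eqref{eq:known}. Thus the rate $n^{-2/5}$ usually associated with concavity can fail for the MLE, even when $F_0$ is exponential.
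\end{enumerate}

The upper bounds follow the bracketing approach of \cite{geer1993} and \cite{birge1993}. Two difficulties have to be overcome. When the $m(i)$ are unrestricted, the likelihood ratio has no bound that is uniform in the design. Also, on geometrically clustered points concavity is hardly more restrictive than monotonicity, as \cite{bellec2018} observed in regression. For the first difficulty we compare $\Fh$ with the geometric mean of $\Fh$ and $F_0$, adapting the comparison with the arithmetic mean used for convex models \citep{pfanzagl1988,geer2000}. For the second we bound a local entropy by splitting the domain, in the spirit of \cite{guntuboyina2015} and \cite{doss2016}, with a partition that depends on the candidate function.

Section \ref{sect:rates} contains the consistency result and the rates, and Section \ref{sect:optimal} examines their optimality. Section \ref{sect:discussion} describes what remains open. All proofs are in the appendices.

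\section{Convergence under log-concavity}\label{sect:rates}
Let $\mathcal G$ be the set of right-continuous, nondecreasing, log-concave functions $F:[0,\infty)\to[0,1]$ with $F(0)=0$. We put $F(\infty):=1$ and regard $F$ as a probability measure on $(0,\infty]$, so that $F(I)=F(R)-F(L)$ for $I=(L,R]$. Throughout, $F_0$ belongs to the set $\mathcal F_{lc}$ of members of $\mathcal G$ with no mass at infinity. We write $\Fh$ for any maximizer over $\mathcal G$ of
\begin{equation*}
l(F):=\sum_{i=1}^n\log F(I_i).
\end{equation*}
The piecewise log-linear estimator of \citet[Theorem 1]{chu2024}, continued as a constant beyond the last finite observed endpoint, is such a maximizer.

Let $\nu$ be the measure that gives mass $1/n$ to each cell $I_{ij}$. Our loss is the averaged Hellinger distance
\begin{equation*}
H^2(F,G):=\int\Big(\sqrt{F(I)}-\sqrt{G(I)}\Big)^2d\nu(I).
\end{equation*}
For each subject, total variation distance is at most Hellinger distance. Hence
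\begin{equation}\label{eq:dominate}
\Big(\int|F-F_0|\,dM_n\Big)^2\le\frac1n\sum_{i=1}^n\max_j|F(T_{ij})-F_0(T_{ij})|^2\le H^2(F,F_0),
\end{equation}
and each upper bound below also applies to the loss in \eqref{eq:known}. Our first result removes the moment condition.

\begin{theorem}\label{thm:consistency}
There are universal constants $C,c>0$ with the following property. For every $F_0\in\mathcal F_{lc}$ and $\delta>0$ there is $n_0(F_0,\delta)$ such that, for all $n\ge n_0(F_0,\delta)$ and every design,
\begin{equation}\label{eq:tail}
\PP\{H(\Fh,F_0)>\delta\}\le Ce^{-cn\delta^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

To obtain a rate, we assume that $F_0$ has a density $f_0$ with
\begin{equation}\label{eq:R}
\int|\log f_0|^{10}f_0\le A<\infty.
\end{equation}
This holds for the Weibull, gamma, log-normal, log-logistic and Pareto distributions and their truncations. It requires no smoothness, no bound on $f_0$ and no bound on the support.

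For a cell $I=(L,R]$, let
\begin{equation*}
p(I):=F_0(I),\qquad b(I):=\min\{F_0(R),1-F_0(L)\},\qquad r(I):=p(I)/b(I).
\end{equation*}
Thus $r\le1$ is the probability of the cell relative to the tail in which it lies, and $r=1$ for the first and last cells of a subject. Cells with $p=0$ are omitted from every expression involving $r$. The design enters the rate only through
\begin{equation}\label{eq:Gamma}
\Gamma_n(h):=\int\sqrt b\,\min\Big(r,\frac{h^2}{r}\Big)\,d\nu,\qquad 0<h\le1.
\end{equation}
This function is continuous and nondecreasing, and $h^2\le\Gamma_n(h)\le4$. Indeed, the integrand lies between $h^2p$ and $p/\sqrt b$, and the sum of $p/\sqrt b$ over the cells of one subject is at most $2\int_0^1u^{-1/2}du$. Define $h_n\in(0,n^{-1/5}]$ and $\epsilon_n>0$ by
\begin{equation*}
nh_n^3\,\Gamma_n(h_n)=1,\qquad \epsilon_n^2:=\frac1{nh_n}=h_n^2\,\Gamma_n(h_n).
\end{equation*}
Considering $h\ge h_n$ and $h<h_n$ separately gives
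\begin{equation}\label{eq:eps}
n^{-4/5}\le\epsilon_n^2\le h^2\Gamma_n(h)+\frac1{nh}\qquad\text{for all }h\in(0,1].
\end{equation}

\begin{theorem}\label{thm:rate}
Suppose that $F_0\in\mathcal F_{lc}$ satisfies \eqref{eq:R}. There is a constant $C_A$, depending only on $A$, such that for every $n$ and every design, \eqref{eq:tail} holds for all $\delta\ge C_A\epsilon_n$, and
\begin{equation*}
\EE H^2(\Fh,F_0)\le C_A\,\epsilon_n^2.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:R}. The following bounds hold for $n\ge2$, with $C$ depending only on $A$ and $K_0$.
\begin{enumerate}[(a)]
\item If \eqref{eq:moment} holds for some $\gamma\in[0,1]$, then $\EE H^2(\Fh,F_0)\le Cn^{-(2+\gamma)/(3+\gamma)}$. In particular, the bound $Cn^{-2/3}$ holds for every design.
\item If $n^{-1}\sum_{i=1}^n\sum_{j=2}^{m(i)}1/r(I_{ij})\le K_0$, then $\EE H^2(\Fh,F_0)\le Cn^{-4/5}$.
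\item If the design is random and independent of the event times, and
\begin{equation*}
\frac1n\sum_{i=1}^n\EE\,\#\{2\le j\le m(i):r(I_{ij})\le x\}\le K_0x\qquad(0<x\le1),
\end{equation*}
then $\EE H^2(\Fh,F_0)\le Cn^{-4/5}(\log n)^{1/5}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Part (b) covers every current status design, however the inspection times are clustered. Since $r\ge p$, it also covers all designs in which the probability between consecutive inspections is bounded below. Part (c) allows inspections to be arbitrarily close.

\begin{remark}
The proofs use only that $\Fh\in\mathcal G$ and $l(\Fh)\ge l((\Fh F_0)^{1/2})>-\infty$. The geometric mean of two nonnegative concave functions is concave. For concave $F_0$, the results of this section therefore hold for the concave MLE of \cite{dumbgen2006} as well.
\end{remark}

\section{Optimality of the rates}\label{sect:optimal}
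In this section $F_0$ satisfies \eqref{eq:R}. We also assume that there is a nondegenerate compact interval $J_0$ on which $0<F_0<1$ and $\log F_0$ has a continuous, strictly negative second derivative. The exponential distribution is an example.

\subsection{Minimax lower bounds}
Let $\mathcal N$ be the set of $F\in\mathcal F_{lc}$ having a density between $f_0/2$ and $2f_0$. Call a sequence of designs \emph{evenly spread} if, for some $c_0>0$, all large $n$ and every interval $J\subset J_0$ of length $h_n$, the cells with an endpoint in $J$ contribute at least $c_0h_n\Gamma_n(h_n)$ to the integral $\Gamma_n(h_n)$.

\begin{theorem}\label{thm:minimax}
In the following statements, the infimum is over all estimators.
\begin{enumerate}[(a)]
\item For every evenly spread sequence of designs,
\begin{equation*}
\inf_{\check F}\sup_{F\in\mathcal N}\EE_FH^2(\check F,F)\asymp\sup_{F\in\mathcal N}\EE_FH^2(\Fh,F)\asymp\epsilon_n^2.
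\end{equation*}
\item Each bound in Corollary \ref{cor:rates}, including the bound for each $\gamma\in[0,1]$, is the order of this minimax risk along some sequence of designs satisfying the corresponding hypothesis for a fixed $K_0$.
\item For current status data with inspection times equally spaced in $J_0$, there is $c>0$ such that $\inf_{\check F}\sup_{F\in\mathcal N}\EE_F\int|\check F-F|\,dM_n\ge cn^{-2/5}$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{Integrated absolute error}
The distance $H$ becomes more demanding as inspections are added. One might therefore expect that rates slower than $n^{-2/5}$ are caused by this choice of loss. The next result shows that they also occur in the loss \eqref{eq:known}.

\begin{theorem}\label{thm:exact}
There are $c>0$ and a sequence of designs with $m(i)\equiv2$ such that
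\begin{equation*}
\PP\Big\{\int|\Fh-F_0|\,dM_n\ge cn^{-3/8}\Big\}\to1.
\end{equation*}
Consequently, for every $K_0\ge2$, the supremum of $\EE\int|\Fh-F_0|\,dM_n$ over designs with $n^{-1}\sum_im(i)\le K_0$ is of exact order $n^{-3/8}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The cause is a bias created by the constraint. On a sparsely observed cell, the fitted slope of $\log F$ is pushed to the slope on one of the two neighboring cells. If the neighbors are placed asymmetrically, these errors do not average out. The bias can be avoided by discarding data.

\begin{corollary}\label{cor:thin}
For each subject, retain only the event status at one inspection time, chosen uniformly and independently. Let $\hat F^*$ be the log-concave MLE of the resulting current status data. Under \eqref{eq:R} alone, for every design,
\begin{equation*}
\EE\int|\hat F^*-F_0|\,dM_n\le C_An^{-2/5}.
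\end{equation*}
\end{corollary}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

By Theorem \ref{thm:minimax}(c), no estimator has a better rate uniformly over designs and over $\mathcal N$.

\section{Discussion}\label{sect:discussion}
The log-concave MLE is consistent under every inspection schedule, and the single function $\Gamma_n$ bounds its Hellinger risk, sharply so for evenly spread designs. Theorem \ref{thm:exact} and Corollary \ref{cor:thin} compare worst cases, and do not suggest discarding inspections in a typical study.

Two questions remain open. For $\gamma<1$, the exponent in Corollary \ref{cor:rates}(a) is exact in Hellinger distance, but in the loss \eqref{eq:known} our results only place the worst-case rate of $\Fh$ between $n^{-3/8}$ and $n^{-(2+\gamma)/(6+2\gamma)}$. We have also not addressed the limit distribution of $\Fh$, a problem raised by \cite{chu2024}.

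\appendix
\section{Appendix: Proofs for Section \ref{sect:rates}}\label{app:upper}
In this appendix, $C$ and $c$ are universal positive constants that may change between occurrences, and $|B|$ is the length of an interval $B$.

\subsection{Results from empirical process theory}
Let $\mathcal V(a)$ be the set of functions $g\ge0$ on $\mathbb R$ whose supremum and total variation are at most $a$, and let $K\ge1$.
\begin{enumerate}[(F1)]
\item For every finite measure $\rho$, the class $\mathcal V(a)$ is covered by $e^{CK}$ brackets $0\le g^-\le g^+$ with $\int(g^+-g^-)^2d\rho\le a^2\rho(\mathbb R)/K^2$.
\item On a bounded interval $B$, the functions $t\mapsto\int_{\inf B}^tg$, $g\in\mathcal V(a)$, are covered by $e^{CK}$ balls of radius $a|B|/K^2$ in the supremum norm.
\end{enumerate}
After writing $g$ as a difference of monotone functions, these are Theorem 2.7.5 and Corollary 2.7.10 of \cite{vaart1996}. We also use the following case of Theorem 8.13 in \cite{geer2000}; see also \citet[Proposition A.2]{handel2011}. Let
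\begin{equation*}
\|g\|_*^2:=\frac2n\sum_{i=1}^n\EE\big(e^{|g(I_i)|}-1-|g(I_i)|\big).
\end{equation*}
\begin{enumerate}
\item[(F3)] Suppose that all functions in a class satisfy $\|g\|_*\le a$, and that for each $u>0$ the class is covered by $e^{\mathcal H(u)}$ brackets with $\|g^+-g^-\|_*\le u$. If $x\le\min(a,a^2)$ and $\sqrt n\,x\ge C\max\{a,\int_0^a\mathcal H(u)^{1/2}du\}$, then
\begin{equation*}
\PP\Big\{\sup_g\frac1n\sum_{i=1}^n\big(g(I_i)-\EE g(I_i)\big)\ge x\Big\}\le Ce^{-cnx^2/a^2}.
\end{equation*}
\end{enumerate}

\subsection{Truncation of the likelihood ratio}
\begin{lemma}\label{lemma:basic}
For $F\in\mathcal G$ and a cell $I=(L,R]$ with $p(I)>0$, let
\begin{equation*}
x_F(I):=\min\Big\{\frac{F(I)}{p(I)},\ \frac{4F(R)}{F_0(R)}\Big\}.
\end{equation*}
Then $\sum_{i=1}^n\log x_{\Fh}(I_i)\ge0$ almost surely.
\end{lemma}
\begin{proof}
Almost surely $l(F_0)>-\infty$, so $\Fh(I_i)>0$ for all $i$. The function $G:=(\Fh F_0)^{1/2}$ belongs to $\mathcal G$. For an observed cell, put $\hat q:=\Fh(I)/\Fh(R)$ and $q:=p(I)/F_0(R)$. Then
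\begin{equation*}
G(I)=G(R)\Big(1-\sqrt{(1-\hat q)(1-q)}\Big)\ge G(R)\,\frac{\hat q+q}2.
\end{equation*}
Since $2\hat q/(\hat q+q)\le\min\{(\hat q/q)^{1/2},2\}$, it follows that $(\Fh(I)/G(I))^2\le x_{\Fh}(I)$. Now use $l(\Fh)\ge l(G)$.
\end{proof}

\subsection{Blocks and pieces}
Fix $\theta\in(0,1/4]$. For $F\in\mathcal G$, let $\lambda$ be the right derivative of $\log F$, with $\lambda:=\infty$ where $F=0$. The function $\lambda$ is nonincreasing, and $F$ has density $f=F\lambda$ on $(\inf\{F>0\},\infty)$. Write $\lambda_0$ for the function associated with $F_0$, and $v:=F-F_0$.

\paragraph{Blocks.}
Let $a_0:=\inf\{F_0>0\}$. On the open, possibly empty, interval $U:=\{F_0(a_0)+\theta<F_0<1-\theta\}$, the function $\lambda_0$ is bounded away from $0$ and $\infty$. Divide $U$ according to the dyadic ranges $(2^k,2^{k+1}]$ containing the three monotone functions $F_0$, $1-F_0$ and $\lambda_0$. The nonempty interiors of the resulting intervals are the \emph{blocks}; let $S<\infty$ be their number. For a block $B$, put
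\begin{equation*}
z_B:=\sup_BF_0,\qquad \ell_B:=\inf_B\lambda_0,\qquad b_B:=\sup_B\min(F_0,1-F_0).
\end{equation*}
Then $\theta\le b_B\le z_B$ and $F_0(B)\le b_B$, and
\begin{equation}\label{eq:block}
z_B\ell_B/2\le f_0\le2z_B\ell_B\ \text{ on }B,\qquad \ell_B|B|\le1,\qquad z_B\ell_B|B|\le2b_B.
\end{equation}
Set $V:=1+\sum_Bb_B^{1/8}$. Removing $a_0$ and the closure of $U$ from $(0,\infty)$ leaves at most three open \emph{outer intervals}, on each of which $F_0$ varies by at most $2\theta$.

\paragraph{Pieces.}
Given $F\in\mathcal G$, we divide the blocks and outer intervals further into open intervals $W$, called \emph{pieces}. The finitely many remaining points of $(0,\infty]$ are the \emph{cut points}. We always cut at $\inf\{F>0\}$ if this point is positive. To \emph{cut along} a monotone function $\varphi$ means to separate the set $\{|\varphi|\le4\theta\}$, which receives size $\sigma_W=4\theta$, and the sets $\{\sigma/2<\pm\varphi\le\sigma\}$ for $\sigma=8\theta,16\theta,\ldots$, which receive size $\sigma_W=\sigma$.

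An outer interval is cut along $F-z$, where $z$ is the infimum of $F_0$ on that interval. A block $B$ is divided as follows.
\begin{enumerate}[(i)]
\item The \emph{main piece} $W_B$, possibly empty, is where $\lambda\le32\ell_B$ and $F\le2z_B$.
\item The \emph{high pieces} are where $\lambda\le32\ell_B$ and $\sigma/2<F\le\sigma$, for $\sigma=4z_B,8z_B,\ldots$. They receive size $\sigma$.
\item The \emph{steep pieces} make up the set where $\lambda>32\ell_B$. First separate the part where $F\le y:=\theta^2/4$, on which we put $c_W:=\theta$. Next separate the parts where $y/2<F\le y$, for $y=\theta^2/2,\theta^2,2\theta^2,\ldots$, on which we put $c_W:=8y/z_B$. On the latter parts, \eqref{eq:block} gives
\begin{equation}\label{eq:steep}
f\ge16y\ell_B\ge c_Wf_0.
\end{equation}
A part with $y\le z_B/4$ is one piece, of size $z_B$. On a part with $y>z_B/4$ we have $f\ge2f_0$, hence $v'\ge f/2$, and we cut it along $v$.
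\end{enumerate}
In every case other than (i), the construction gives
\begin{equation}\label{eq:size}
F(W)\le4\sigma_W,\qquad\text{and either }\sigma_W\le4\theta\ \text{ or }\ |v|\ge\sigma_W/4\text{ on }W.
\end{equation}
On every steep piece, $4F/F_0\le c_W$. The total number of pieces and cut points is at most
\begin{equation*}
N:=C(S+1)\log^2(1/\theta).
\end{equation*}

\paragraph{Modified cell probabilities.}
Call a cell \emph{negligible} if $F_0(R)<\theta$ or if both of its endpoints lie in the same outer interval. This notion does not depend on $F$, and the negligible cells of one subject have total probability at most $7\theta$. Define $\tilde F(I):=\min\{F^\circ(I),4p(I)/\theta\}$, where
\begin{equation*}
F^\circ(I):=\begin{cases}
0,&\text{if $I$ is negligible};\\
c_Wp(I),&\text{if both endpoints of $I$ lie in one steep piece $W$};\\
F(I),&\text{otherwise}.
\end{cases}
\end{equation*}
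By \eqref{eq:steep}, the bound $4F/F_0\le c_W$, and the bound $x_F\le4/\theta$ on non-negligible cells,
\begin{equation}\label{eq:sandwich}
\tilde F\le F+\theta p\ \text{ on all cells},\qquad \tilde F\ge p\,x_F\ \text{ on non-negligible cells with }p>0.
\end{equation}

\subsection{Local entropy}
\begin{lemma}\label{lemma:entropy}
Let $0<\eta\le\delta\le2$ with $\delta^2\ge\theta$, and let $h\in(0,1/2]$ satisfy $h^2\Gamma_n(h)\le\eta^2$. The family $\{\tilde F:F\in\mathcal G,\ H(F,F_0)\le\delta\}$ is covered by $e^{\mathcal H}$ brackets $0\le\tilde F^-\le\tilde F^+$ such that
\begin{equation}\label{eq:width}
\int\Big(\sqrt{p+\tilde F^+}-\sqrt{p+\tilde F^-}\Big)^2d\nu\le C\eta^2
\end{equation}
and
\begin{equation}\label{eq:entropy}
\mathcal H\le C\Big\{\frac Vh+\frac{V^{3/2}\delta^{1/2}+N^{3/2}\delta}{\eta}+N\log\frac N{\theta\eta}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
On cells with $p=0$ we have $\tilde F=0$, so we ignore them.

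\emph{Step 1: discretization.}
Let $\zeta:=\theta\eta^2/N$. The measure that puts mass $p(I_{ij})/n$ at both endpoints of each cell has total mass $2$. Its quantiles, together with $0$ and $\infty$, form a grid of at most $C/\zeta$ points whose open gaps each have mass at most $\zeta$. The \emph{type} of $F$ records the following, in increasing order of position:
\begin{itemize}
\item for each cut point, the grid point or gap in which it lies;
\item for each piece, its kind, its block or outer interval, and $\sigma_W$ and $c_W$ where defined;
\item for each piece and cut point, the square root of its $F$-mass, rounded down to a multiple of $\sqrt\zeta$.
\end{itemize}
There are at most $\exp\{CN\log(N/(\theta\eta))\}$ types. It therefore suffices to bracket the functions of one type. Fix such a type, and a representative of it with $H(F,F_0)\le\delta$.

For a cell with an endpoint in a gap that contains a cut point, use the bracket $[0,4p/\theta]$. These cells contribute at most $4N\zeta/\theta=4\eta^2$ to \eqref{eq:width}. For any other cell, the type determines the position of its endpoints relative to all cut points. If it is negligible, or has both endpoints in one steep piece, the type determines $\tilde F(I)$. Call the remaining cells \emph{ordinary}. For them it suffices to bracket $F(I)$, since truncation at $4p/\theta$ does not increase the integrand in \eqref{eq:width}.

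\emph{Step 2: decomposition.}
For an ordinary cell, write $F(I)=\sum_kx_k$, with one term $F(I\cap W)$ for each piece and one term for each cut point. Let $\mathcal M$ index the terms $F(I\cap W_B)$ for which the block $B$ contains an endpoint of $I$; there are at most two of them. If $0\le x_k^-\le x_k\le x_k^+$, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:combine}
\begin{split}
&\Big\{\Big(p+\sum_kx_k^+\Big)^{1/2}-\Big(p+\sum_kx_k^-\Big)^{1/2}\Big\}^2\\
&\qquad\le C\sum_{k\in\mathcal M}\frac{(x_k^+-x_k^-)^2}{p}+C\sum_{k\notin\mathcal M}\Big(\sqrt{x_k^+}-\sqrt{x_k^-}\Big)^2.
\end{split}
\end{equation}
A term outside $\mathcal M$ that comes from a cut point, or from a piece containing no endpoint of $I$, is either zero or the full mass of that point or piece. We bracket it by the rounding in the type. As the cells of a subject are disjoint, these terms contribute at most $CN\zeta\le C\eta^2$ to the integral of \eqref{eq:combine}.

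\emph{Step 3: terms in $\mathcal M$.}
Fix a block $B$, let $K_B:=1+b_B^{1/8}/h$, and consider the ordinary cells with an endpoint $T\in B$. For these cells,
\begin{equation}\label{eq:bcompare}
b_B/2\le\min\{F_0(T),1-F_0(T)\}\le b(I)\le b_B+p(I).
\end{equation}
On $W_B$, $f=F\lambda$ is a product of monotone functions bounded by $2z_B$ and $32\ell_B$. Hence $g:=f1_{W_B}\in\mathcal V(Cz_B\ell_B)$, and $F(I\cap W_B)=\int_{I\cap B}g$.

For the cells with $r>h$, (F2) and \eqref{eq:block} give $e^{CK_B}$ brackets with $x^+-x^-\le Cb_B/K_B^2$. By \eqref{eq:bcompare},
\begin{equation*}
\frac{(x^+-x^-)^2}p\le\frac{Ch^4b_B^{3/2}}{br}\le Ch^2\sqrt b\,\frac{h^2}r.
\end{equation*}
Let $\mathcal S$ be the set of those cells with $r\le h$. Apply (F1) to the measure $\rho(dt)=\nu\{I\in\mathcal S:t\in I\}\,dt$ on $B$, and put $x^\pm:=\int_{I\cap B}g^\pm$. Since $|I\cap B|\le2p/(z_B\ell_B)$, the Cauchy--Schwarz inequality gives
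\begin{equation*}
\int_{\mathcal S}\frac{(x^+-x^-)^2}p\,d\nu\le\frac2{z_B\ell_B}\int(g^+-g^-)^2d\rho\le\frac{Cz_B\ell_B\,\rho(B)}{K_B^2}\le C\int_{\mathcal S}\frac p{K_B^2}\,d\nu.
\end{equation*}
On $\mathcal S$ we have $p\le b/2$, so $b\le2b_B$ by \eqref{eq:bcompare}. Thus $p/K_B^2\le h^2b_B^{-1/4}br\le Ch^2\sqrt b\,r$.

Each cell has endpoints in at most two blocks. The terms in $\mathcal M$ therefore contribute at most $Ch^2\Gamma_n(h)\le C\eta^2$ in total. The logarithm of the number of brackets used is at most $C\sum_BK_B\le C(S+V/h)$.

\emph{Step 4: the remaining terms.}
These come from non-main pieces $W$ that contain an endpoint of the cell. Let $\mu_W$ be the proportion of subjects with an inspection time in $W$, computed for the representative, and put $\omega_W:=\sigma_W\mu_W$. For every $F$ of the given type, the same ordinary cells have an endpoint in the corresponding piece, and they belong to at most $n\mu_W$ subjects. We claim that for any $K_W\ge1$ there are $e^{CK_W}$ brackets for $F(I\cap W)$ on these cells with
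\begin{equation}\label{eq:piece}
\int\big(\sqrt{x^+}-\sqrt{x^-}\big)^2d\nu\le C\omega_W/K_W^2.
\end{equation}

If $W$ is steep or lies in an outer interval, no ordinary cell has both endpoints in $W$. Each subject thus has at most one ordinary cell with $R\in W$. For it, $\sqrt{F(I\cap W)}$ is the value at $R$ of the monotone function $t\mapsto\sqrt{F(W\cap(0,t])}$, which is bounded by $2\sqrt{\sigma_W}$. Apply (F1) to the measure with mass $1/n$ at each such $R$, whose total mass is at most $\mu_W$. Cells with $L\in W$ are treated in the same way.

If $W$ is a high piece in $B$, then $g:=\sqrt f\,1_W\in\mathcal V(C\sqrt{\sigma_W\ell_B})$. Apply (F1) to Lebesgue measure on $B$ and put $x^\pm:=\int_{I\cap B}(g^\pm)^2$. The sum of $(\sqrt{x^+}-\sqrt{x^-})^2$ over the cells of one subject is at most $\int_B(g^+-g^-)^2\le C\sigma_W\ell_B|B|/K_W^2$. Since $\ell_B|B|\le1$, this proves \eqref{eq:piece}.

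Let $\Omega:=\sum_W\omega_W^{1/3}$, summed over the non-main pieces, and take $K_W:=1+\omega_W^{1/3}\Omega^{1/2}/\eta$. Then $\sum_W\omega_W/K_W^2\le\eta^2$ and $\sum_WK_W\le N+\Omega^{3/2}/\eta$.

\emph{Step 5: a bound for $\Omega$.}
Merging cells does not increase Hellinger distance. If a subject is inspected at $T$, the squared Hellinger distance between its cell probabilities under $F$ and $F_0$ is therefore at least
\begin{equation*}
\big(\sqrt F-\sqrt{F_0}\big)^2(T)+\big(\sqrt{1-F}-\sqrt{1-F_0}\big)^2(T)\ge\frac{v(T)^2}{4\{\min(F_0,1-F_0)(T)+|v(T)|\}}.
\end{equation*}
Let $b_W:=b_B$ for a piece in a block $B$, and $b_W:=1$ for a piece in an outer interval. By \eqref{eq:size}, either $\sigma_W\le4\theta$ or $\mu_W\le C\delta^2(b_W+\sigma_W)/\sigma_W^2$. Thus $\omega_W\le C\delta^2$ unless $4\theta<\sigma_W<b_W$, and in that case
\begin{equation}\label{eq:omega}
\omega_W\le C\min(\sigma_W,\delta^2b_W/\sigma_W).
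\end{equation}
In a block, a piece with $\sigma_W<b_B\le z_B$ must have arisen from cutting along $v$. On it $F\le z_B+\sigma_W\le2z_B$, so its level satisfies $z_B/4<y<4z_B$. Hence a block contains at most eight such pieces for each dyadic value of $\sigma_W$. The same bound holds in an outer interval. Summing the cube roots of \eqref{eq:omega} as two geometric series gives at most $C\delta^{1/3}b_W^{1/6}$ for each block or outer interval. Consequently,
\begin{equation*}
\Omega\le C(N\delta^{2/3}+V\delta^{1/3}).
\end{equation*}
Combining the brackets from Steps 1--4 proves \eqref{eq:width} and \eqref{eq:entropy}.
\end{proof}

\subsection{Proofs of the upper bounds}
\begin{lemma}\label{lemma:deviation}
Let $D\ge1$ and $\delta_0\ge\sqrt\theta$. Suppose that, for all $\delta\in[\delta_0,2]$ and $\eta\in(0,\delta]$, the brackets in Lemma \ref{lemma:entropy} can be chosen with $\mathcal H\le D\delta/\eta$. Then \eqref{eq:tail} holds whenever $\delta^2\ge C(\delta_0^2+D/n+\theta^{7/8})$.
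\end{lemma}
\begin{proof}
Define
\begin{equation*}
g_F:=\frac12\log\frac{p+\tilde F}{2p},\qquad d^2(F):=1+\theta-\int\sqrt{p(p+\tilde F)/2}\,d\nu\le2.
\end{equation*}
Since $\log x\le x-1$,
\begin{equation}\label{eq:drift}
\frac1n\sum_{i=1}^n\EE g_F(I_i)\le\theta-d^2(F).
\end{equation}
The first inequality in \eqref{eq:sandwich} has two consequences. First,
\begin{equation*}
d^2(F)\ge1-\int\sqrt{p(p+F)/2}\,d\nu=\frac12\int\Big(\sqrt{(p+F)/2}-\sqrt p\Big)^2d\nu\ge\frac{H^2(F,F_0)}{32}.
\end{equation*}
Second, $\int\tilde F\,d\nu\le1+\theta$, so that $\int p(e^{g_F}-1)^2d\nu\le2d^2(F)$. The inequality $e^{|x|}-1-|x|\le(e^x-1)^2$, valid for $x\ge-\frac12\log2$, now gives $\|g_F\|_*\le2d(F)$. It also shows that a bracket satisfying \eqref{eq:width} induces a bracket for $g_F$ with $\|g^+-g^-\|_*\le C\eta$.

On a non-negligible cell, $g_F\ge\frac14\log(\tilde F/p)\ge\frac14\log x_F$. On a negligible cell, $g_F=\frac14\log\frac14$ and $x_F\le4/F_0(R)$. Lemma \ref{lemma:basic} therefore yields
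\begin{equation}\label{eq:Z}
\sum_{i=1}^ng_{\Fh}(I_i)\ge-Z,\qquad Z:=\frac14\sum_{i=1}^n1\{I_i\text{ is negligible}\}\log\frac{16}{F_0(X_i)}.
\end{equation}
Because $\PP\{F_0(X_i)\le u\}\le u$,
\begin{equation*}
\EE e^{Z/2}\le\Big(1+\int_0^{7\theta}(16/u)^{1/8}du\Big)^n\le\exp(Cn\theta^{7/8}).
\end{equation*}
With $s_0:=\delta/6$, it follows that $\PP(Z>ns_0^2/4)\le e^{-cn\delta^2}$.

Suppose that $H(\Fh,F_0)>\delta$ and $Z\le ns_0^2/4$. Then $s<d(\Fh)\le2s$ for some $s=2^ks_0\le\sqrt2$ with $k\ge0$. Since $\theta\le s_0^2/4$, \eqref{eq:drift} and \eqref{eq:Z} imply
\begin{equation}\label{eq:shell}
\sup_{F:\,d(F)\le2s}\frac1n\sum_{i=1}^n\big(g_F(I_i)-\EE g_F(I_i)\big)\ge s^2/2.
\end{equation}
In this supremum $\|g_F\|_*\le4s$ and $H(F,F_0)\le\min(12s,2)$. The bracketing entropy at level $u\le4s$ is thus at most $CDs/u$, and the entropy integral is at most $C\sqrt D\,s$. By (F3) with $a=4s$ and $x=s^2/2$, the event \eqref{eq:shell} has probability at most $Ce^{-cns^2}$. Summing over $k$ completes the proof.
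\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
For fixed $\theta$, the numbers $V$ and $N$ are finite and depend on neither $n$ nor the design. As $\Gamma_n\le4$, we may take $h=\eta/4$ in Lemma \ref{lemma:entropy}. The hypothesis of Lemma \ref{lemma:deviation} then holds with $\delta_0=\sqrt\theta$ and some $D=D(F_0,\theta)$. Given $\delta$, choose first $\theta$ small and then $n_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $\log\lambda_0=\log f_0-\log F_0$ and $F_0(X_1)$ is uniform, \eqref{eq:R} gives $\EE|\log\lambda_0(X_1)|^{10}\le C_A$. By monotonicity of $\lambda_0$ and Markov's inequality,
\begin{equation*}
|\log\lambda_0(t)|\le C_Ax^{-1/10}\quad\text{whenever }\min\{F_0(t),1-F_0(t)\}\ge x.
\end{equation*}
Hence there are at most $C_Ax^{-1/10}$ blocks with $b_B\ge x$. Summation over dyadic $x$ gives $V\le C_A$, because $1/8>1/10$. Taking $\theta:=1/(4n)$, we also get $N\le C_An^{1/10}\log^2(4n)$.

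Let $\epsilon_n\le\delta\le2$ and $0<\eta\le\delta$, and put $h:=\frac12h_n\min(1,\eta/\epsilon_n)$. As $\Gamma_n$ is nondecreasing, $h^2\Gamma_n(h)\le\eta^2$. The terms in \eqref{eq:entropy} satisfy
\begin{equation*}
\frac1h\le\frac{2n\epsilon_n^2\delta}\eta,\qquad \delta^{1/2}\le n^{1/5}\delta,\qquad N^{3/2}\le C_An^{1/5},\qquad N\log\frac N{\theta\eta}\le\frac{C_An^{1/5}\delta}\eta.
\end{equation*}
Here we used $\delta\ge n^{-2/5}$ and $\log(1/\eta)\le\log(1/\delta)+\delta/\eta$. Since $n^{1/5}\le n\epsilon_n^2$, Lemma \ref{lemma:deviation} applies with $\delta_0=\epsilon_n$ and $D=C_An\epsilon_n^2$. As $\theta^{7/8}\le\epsilon_n^2$, this proves the tail bound. Integrating it gives the risk bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
(a) The integrand in \eqref{eq:Gamma} is at most $h$. Its sum over the cells of subject $i$ is therefore at most $\min\{4,2m(i)h\}\le4(m(i)h)^\gamma$. Thus $\Gamma_n(h)\le4K_0h^\gamma$, and we take $h=n^{-1/(3+\gamma)}$ in \eqref{eq:eps}.

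(b) The first and last cells have $r=1$, so $\Gamma_n(h)\le(2+K_0)h^2$. Take $h=n^{-1/5}$.

(c) Grouping the other cells by the dyadic range of $r$ gives
\begin{equation*}
\EE\Gamma_n(h)\le2h^2+K_0\sum_{k\ge0}2^{-k}\min(h,2^{k+1}h^2)\le C(1+K_0)h^2\log(e/h).
\end{equation*}
Apply Theorem \ref{thm:rate} conditionally on the design, and take expectations in \eqref{eq:eps} with $h=(n\log n)^{-1/5}$.
\end{proof}

\section{Appendix: Proofs for Section \ref{sect:optimal}}\label{app:lower}
In the proofs of the two theorems, constants may depend on $F_0$, $J_0$ and $c_0$, and $n$ is large. Note that $f_0$ is bounded away from $0$ and $\infty$ on $J_0$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) The members of $\mathcal N$ satisfy \eqref{eq:R} with a common constant. Replacing $F_0$ by one of them changes $p$, $b$ and $\Gamma_n$ by bounded factors. The upper bound thus follows from Theorem \ref{thm:rate} and \eqref{eq:eps}.

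For the lower bound we use Assouad's hypercube argument. Write $h=h_n$. Let $\chi$ be a smooth function supported in $(-1,2)$ and equal to $1$ on $[0,1]$, and let $\chi_1(t):=t\chi(t)$. For $s\in[0,1]$ and any $t$,
\begin{equation}\label{eq:bump}
\max\{|\chi(t)-\chi(s)|,|\chi_1(t)-\chi_1(s)|\}\ge\tfrac13\min(|t-s|,1).
\end{equation}
This is clear if $|t|>2$. Otherwise it follows from $t-s=\chi_1(t)-\chi_1(s)-t\{\chi(t)-\chi(s)\}$.

Choose $M\asymp1/h$ disjoint intervals $J_k=(x_k-h,x_k+2h)$, $1\le k\le M$, inside $J_0$. A cell with an endpoint in $[x_k,x_k+h]$ satisfies $b\asymp1$ and $\min(|I|,h)\ge c\min(p,h)$. By \eqref{eq:bump} and even spread, one of the two functions $\phi_k(t)=h^2\chi((t-x_k)/h)$ and $\phi_k(t)=h^2\chi_1((t-x_k)/h)$ has increments satisfying
\begin{equation*}
n\int\frac{\phi_k(I)^2}{p(I)}\,d\nu\ge c\,nh^3\Gamma_n(h)=c.
\end{equation*}
Fix a small $\rho>0$. Choose $\rho_k\in(0,\rho]$ such that $u_k:=\rho_k\phi_k$ satisfies $n\int u_k(I)^2/p\,d\nu=\kappa$, where $\kappa:=\min(c\rho^2,1)$. For $\tau\in\{0,1\}^M$, let $F_\tau:=F_0+\sum_k\tau_ku_k$. The perturbation and its first two derivatives are bounded by $C\rho$, so $F_\tau\in\mathcal N$ if $\rho$ is small enough.

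Suppose that $\tau$ and $\tau'$ differ only in coordinate $k$. Then $\kappa/8\le nH^2(F_\tau,F_{\tau'})\le1/2$, so the two laws of the sample are within total variation distance $2^{-1/2}$. Let $H_k^2$ be the part of $H^2$ that comes from cells with an endpoint in $J_k$. Since $H_k(F_\tau,F_{\tau'})=H(F_\tau,F_{\tau'})$, the triangle inequality gives, for every estimator,
\begin{equation*}
\EE_\tau H_k^2(\check F,F_\tau)+\EE_{\tau'}H_k^2(\check F,F_{\tau'})\ge(1-2^{-1/2})\frac\kappa{16n}.
\end{equation*}
Now $\sum_kH_k^2\le2H^2$. Summing over $k$ and averaging over $\tau$ gives the lower bound $cM/n\asymp\epsilon_n^2$.

(b) For Corollary \ref{cor:rates}(a), let $k:=\lceil C_0n^{1/(3+\gamma)}\rceil$. Inspect $\lceil nk^{-\gamma}\rceil$ subjects at all of $k$ equally spaced points spanning $J_0$, and the others once. Then \eqref{eq:moment} holds with $K_0=3$. For $h\ge1/k$, the cells between grid points contribute an amount of order $k^{-\gamma}$ to $\Gamma_n(h)$, and the other cells contribute at most $2h^2$. Hence $kh_n\asymp C_0^{1+\gamma/3}$, and $kh_n$ is as large as we wish if $C_0$ is large. Each interval of length $h_n$ in $J_0$ then contains at least $ckh_n$ grid points, each contributing order $k^{-1-\gamma}$. The designs are therefore evenly spread, and $\epsilon_n^2\asymp k/n\asymp n^{-(2+\gamma)/(3+\gamma)}$.

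For Corollary \ref{cor:rates}(b), take current status data equally spaced in $J_0$. Then $\Gamma_n(h)\asymp h^2$, all subjects contribute comparably, and the designs are evenly spread.

For Corollary \ref{cor:rates}(c), let $k$ be the largest integer with $\binom k2\le n$. Assign one subject to each pair among $k$ equally spaced points spanning $J_0$, and inspect the others once. At most $Ck^2x$ pairs have $r\le x$. For $n^{-1/3}\le h\le1/2$, the cells ending or starting at a given grid point and lying between two inspections contribute to $\Gamma_n(h)$ an amount of order
\begin{equation*}
\frac1n\sum_{d=1}^{k}\min\Big(\frac dk,\frac{h^2k}d\Big)\asymp\frac{h^2\log(1/h)}k.
\end{equation*}
Thus $h_n\asymp(n\log n)^{-1/5}$, and the designs are evenly spread.

(c) Use the same hypercube with $h=n^{-1/5}$ and $u_k(t)=\rho h^2\chi((t-x_k)/h)$. For small $\rho$, neighboring vertices satisfy $nH^2\le C\rho^2nh^5\le1/2$, while $\int_{J_k}|u_k|\,dM_n\ge ch^3$. The argument of (a), applied to the losses $\int_{J_k}|\check F-F_\tau|\,dM_n$, gives the bound $cMh^3\asymp n^{-2/5}$.
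\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The second assertion follows from the first, Corollary \ref{cor:rates}(a) and \eqref{eq:dominate}. To prove the first, shrink $J_0$ so that $\varsigma\le-\lambda_0'\le2\varsigma$ on it, for some $\varsigma>0$. We shall choose a small $w\in(0,1)$, a large integer $\bar w$ and a small $\kappa>0$, in this order. The constants $C,c,C_1,C_2,C_3$ do not depend on these three numbers. Write $v:=\Fh-F_0$.

\emph{Step 1: the design.}
Let $k$ be the largest even integer with $6\bar wk^8\le n$, so that $n\le7\bar wk^8$ for large $n$. Put $\Delta:=|J_0|/(34k^2)$ and $\beta:=\varsigma\Delta$; both are of order $k^{-2}$. Divide $J_0$ into $k$ equal \emph{stretches}. Each stretch consists of $k$ triples of intervals with lengths $(\Delta,\Delta,15\Delta)$, followed by $k$ triples with lengths $(15\Delta,\Delta,\Delta)$. We call these triples of the first and second kind. Denote all the intervals, in order, by $E_j=(t_{j-1},t_j]$, $1\le j\le6k^2$.

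The middle interval of each triple is \emph{light}, and the other two are \emph{heavy}. Assign $n_j=\lceil wk^6\rceil$ subjects to each light interval. Distribute the others as evenly as possible over the heavy intervals, for which then $\bar wk^6\le n_j\le2\bar wk^6$. A subject assigned to $E_j$ is inspected at $t_{j-1}$ and $t_j$. Among these $n_j$ subjects, let $D_j$ be the number with event time in $E_j$, and $S_j$ the number with event time at most $t_j$.

Let $\alpha_j$ and $\hat\alpha_j$ be the mean slopes of $\log F_0$ and $\log\Fh$ on $E_j$, and put
\begin{equation*}
e_j:=\hat\alpha_j-\alpha_j,\qquad q_j:=1-e^{-\alpha_j|E_j|}=\frac{F_0(E_j)}{F_0(t_j)},\qquad \hat q_j:=1-e^{-\hat\alpha_j|E_j|}=\frac{\Fh(E_j)}{\Fh(t_j)}.
\end{equation*}
Within a triple,
\begin{equation}\label{eq:steps}
\alpha_j-\alpha_{j+1}\in\begin{cases}[\beta,2\beta],&\text{if both intervals have length }\Delta;\\ [8\beta,16\beta],&\text{if one has length }15\Delta.\end{cases}
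\end{equation}
Since $q_j\asymp k^{-2}$, there is $C_1$ such that
\begin{equation}\label{eq:qclose}
|e_j|\le17\beta\quad\Longrightarrow\quad|1/\hat q_j-1/q_j|\le C_1.
\end{equation}

\emph{Step 2: a likely event.}
Define the centered variables
\begin{equation*}
Z_j:=\frac{D_j}{q_j}-S_j,\qquad \xi_j:=\frac{n_j-S_j}{1-F_0(t_j)}-n_j.
\end{equation*}
For suitable $C_2$, $C_3$ and sufficiently small $w$, the following statements hold with probability tending to one.
\begin{enumerate}[(E1)]
\item All three possible outcomes occur in every group, and $D_j\le C_2wk^4$ for all light $j$.
\item Every sum of $\xi_j$ over consecutive indices in one stretch is at most $wk^4$ in absolute value.
\item In every run of $k/2$ consecutive triples, at least $k/6$ light intervals have $Z_j<-(C_1C_2+1)wk^4$, and at least $k/6$ have $Z_j>(C_1C_2+1)wk^4$.
\item $\sum_jn_j\big(\Fh(E_j)^{1/2}-F_0(E_j)^{1/2}\big)^2\le C_3\bar w^{1/4}k^2$.
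\end{enumerate}
Statement (E1) follows from binomial tail bounds. Each sum in (E2) consists of at most $12\bar wk^7$ independent, bounded, centered terms, so Hoeffding's inequality bounds its failure probability by $2\exp(-cw^2k/\bar w)$. For (E3), $Z_j$ is a sum of $n_j$ independent centered terms with variance of order $k^2$ and third absolute moment $O(k^4)$. By the Berry--Esseen theorem, the light $Z_j$ are uniformly asymptotically normal, with standard deviations of order $\sqrt w\,k^4$. We fix $w$ so small that each of the two tails in (E3) has probability at least $0.4$ for large $k$. The $Z_j$ are independent, so each run fails with probability at most $2e^{-ck}$. In all three cases a union bound over polynomially many events applies. Finally, the sum in (E4) is at most $nH^2(\Fh,F_0)$. Thus (E4) follows from Theorem \ref{thm:rate}, because $n\epsilon_n^2\le Cn^{1/4}$ when $m(i)\equiv2$.

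From now on we work on this event.

\emph{Step 3: optimality conditions.}
By (E1), $0<\Fh(t_0)<\cdots<\Fh(t_{6k^2})<1$. The slopes $\hat\alpha_j$ are positive and nonincreasing. For a light $j$, subtract a small number $x$ from $\log\Fh(t_s)$ for all $s<j$. This changes only the slope $\hat\alpha_j$. The new values extend to a member of $\mathcal G$ as long as that slope stays in $[\hat\alpha_{j+1},\hat\alpha_{j-1}]$. The log-likelihood is
\begin{equation*}
l(F)=\sum_s\big\{(S_s-D_s)\log F(t_{s-1})+D_s\log F(E_s)+(n_s-S_s)\log(1-F(t_s))\big\},
\end{equation*}
and its derivative in $x$ at $0$ is
\begin{equation*}
U_j:=\frac{D_j}{\hat q_j}-S_j+Q_j,\qquad Q_j:=\sum_{1\le s<j}\Big\{\frac{n_s-S_s}{1-\Fh(t_s)}-n_s\Big\}.
\end{equation*}
Therefore
\begin{equation}\label{eq:clip}
U_j<0\ \Longrightarrow\ \hat\alpha_j=\hat\alpha_{j+1},\qquad U_j>0\ \Longrightarrow\ \hat\alpha_j=\hat\alpha_{j-1}.
\end{equation}

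\emph{Step 4: the error on one stretch.}
At least $k/2$ stretches each contribute at most $2C_3\bar w^{1/4}k$ to the sum in (E4). We claim that every such stretch satisfies
\begin{equation}\label{eq:claim}
\sum_j|v(t_j)|\ge\kappa k^{-2},
\end{equation}
where the sum is over its $6k+1$ points. Suppose that this fails. All indices below refer to this stretch.

Then $|v(t_j)|\le\kappa k^{-2}$ for every $j$. For small $\kappa$, the ratios $\Fh(E_j)/F_0(E_j)$ lie in $[1/2,2]$, and
\begin{equation*}
|e_j|\le Ck^2|\hat q_j-q_j|\le Ck\big|\Fh(E_j)^{1/2}-F_0(E_j)^{1/2}\big|+C\kappa k^{-2}.
\end{equation*}
Since $n_j\ge\bar wk^6$ on the $4k$ heavy intervals, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}|e_j|\le C(\bar w^{-3/8}+\kappa)k\beta\le k\beta/200
\end{equation}
when $\bar w$ is large and $\kappa$ is small. In all but at most $k/200$ triples, both heavy intervals thus have $|e_j|\le\beta$. For the light interval of such a triple, \eqref{eq:steps} and monotonicity of the fitted slopes give $|e_j|\le17\beta$. Then \eqref{eq:qclose} and (E1) give
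\begin{equation}\label{eq:score}
|U_j-Z_j-Q_j|\le C_1C_2wk^4.
\end{equation}

Next, $|Q_{j+1}-Q_j-\xi_j|\le C\bar wk^6|v(t_j)|$. By (E2), the oscillation of $Q_j$ over the stretch is at most $wk^4+C\bar w\kappa k^4\le2wk^4$ for small $\kappa$. Hence either $Q_j\le wk^4$ throughout the stretch, or $Q_j\ge-wk^4$ throughout.

In the first case, consider any run of $k/2$ consecutive triples of the first kind. By (E3) and \eqref{eq:score}, at least $k/6-k/200\ge k/8$ of its light intervals have $U_j<0$. For these, \eqref{eq:clip} and \eqref{eq:steps} give $e_j\le e_{j+1}-8\beta$. Every other light interval satisfies $e_j\le e_{j-1}+2\beta$, because $\hat\alpha_j\le\hat\alpha_{j-1}$. By \eqref{eq:heavy}, the increment of $\log\Fh-\log F_0$ over the run is
\begin{equation*}
\sum_{j\text{ in the run}}|E_j|e_j\le\Delta\Big(-8\beta\cdot\frac k8+2\beta\cdot\frac{3k}8+16\cdot\frac{k\beta}{200}\Big)\le-\frac{k\beta\Delta}6\le-ck^{-3}.
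\end{equation*}
In the second case, use a run of triples of the second kind. At least $k/8$ light intervals have $U_j>0$, and so $e_j\ge e_{j-1}+8\beta$. The others satisfy $e_j\ge e_{j+1}-2\beta$. The increment is then at least $ck^{-3}$.

In either case, $|v|\ge ck^{-3}$ at one of the two endpoints of the run. The runs that start at the first $k/2$ triples of the relevant kind have $k$ distinct endpoints. Thus $\sum_j|v(t_j)|\ge ck^{-2}$, which is a contradiction once $\kappa<c$. This proves \eqref{eq:claim}.

\emph{Step 5: conclusion.}
Every $t_j$ is an endpoint of a heavy interval, so $M_n(\{t_j\})\ge\bar wk^6/(2n)\ge1/(14k^2)$. Each point belongs to at most two stretches. Summing \eqref{eq:claim} over $k/2$ stretches gives
\begin{equation*}
\int|v|\,dM_n\ge\frac\kappa{56k^3}\ge\frac\kappa{56}\,n^{-3/8}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thin}]
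Let $M_n^*$ be the empirical distribution of the retained inspection times. Corollary \ref{cor:rates}(b), applied conditionally on them, and \eqref{eq:dominate} give $\EE\int|\hat F^*-F_0|\,dM_n^*\le C_An^{-2/5}$. The retained times are independent and $\EE M_n^*=M_n$. Symmetrization and Doob's maximal inequality therefore give $\EE\sup_t|M_n^*([0,t])-M_n([0,t])|\le4n^{-1/2}$. Since $|\hat F^*-F_0|$ has total variation at most $2$, integration by parts shows that replacing $M_n^*$ by $M_n$ changes the expected integral by at most $8n^{-1/2}$.
\end{proof}

\end{document}
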